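\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exploiting Inexact Hypergradients:\\ The Optimal Complexity of Bilevel Learning at Given Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel learning relies on hypergradients whose linear system is solved only up to a residual $\delta$. Existing theory treats this residual as an error, and it affects the known cost bounds only through a logarithm. We show that an algorithm can use it to change the complexity by a polynomial factor. For a lower-level problem with condition number $\kappa$, driving the inexact hypergradient below a small $\eta$ takes
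$\kappa^2\eta^{-2}\min\{\kappa,\max\{1,\eta/\delta\}\}^{3/2}$
gradients and Hessian-vector products, up to factors of $\log\kappa$. We give an algorithm with this cost and a matching lower bound for all deterministic algorithms. The known exponent $7/2$ for a small exact hypergradient is one end of this trade-off. At the other end, approximate KKT points have complexity $\kappa^2\eta^{-2}$, and so do parameters that are stationary for slightly perturbed training targets. Gradient descent with exact hypergradients and any constant stepsize needs $\kappa^3\eta^{-2}$ iterations for the same task.
\end{abstract}

\section{Introduction}
We study the bilevel learning problem
\begin{subequations}\label{eq_problem}
\begin{align}
 &\min_{\theta\in\R^n} F(\theta):=f(x^*(\theta),\theta)\\
 \text{s.t.}\quad &x^*(\theta):=\argmin_{x\in\R^d} g(x,\theta),
\end{align}
\end{subequations}
where $g$ is smooth and strongly convex in $x$ with condition number $\kappa$, and $f$ is smooth and may be nonconvex. In a typical application, $g$ is a variational reconstruction model, $\theta$ parametrizes its regularizer, and $f=\frac12\|x-x^\dagger\|^2$ compares the reconstruction with a ground truth $x^\dagger$.

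Write $A=\partial_{xx}g$ and $B=\partial_x\partial_\theta g$. Ehrhardt and Roberts \cite{ER} showed that implicit differentiation and inexact backpropagation approximate the hypergradient $\nabla F$ in the same way. Both choose an approximate minimizer $x$ and an approximate solution $q$ of $Aq=\nabla_xf$, and return $h=\nabla_\theta f-B^Tq$. A learning algorithm that solves these two subproblems to tolerances $\varepsilon$ and $\delta$ therefore stops at a point where
\begin{equation}\label{eq_target}
 \|\nabla_xg\|\le\varepsilon,\qquad \|Aq-\nabla_xf\|\le\delta,\qquad \|\nabla_\theta f-B^Tq\|\le\eta .
\end{equation}
In the experiments of \cite{ER}, the method used for $q$ mattered at least as much as the method used for $x$, and tighter tolerances made learning less efficient. This raises the question of what it costs to reach \eqref{eq_target}, and of how the tolerances are best used.

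The usual approach regards $h$ as an estimate of $\nabla F$ and runs gradient descent. Since both subproblems can be solved at a linear rate, loosening $\varepsilon$ or $\delta$ then saves only a logarithm. We show that much more can be saved. Our main results are:
\begin{itemize}
\item An algorithm that reaches \eqref{eq_target} with the following number of gradients and Hessian-vector products, up to a factor $\log\kappa$:
\[
\begin{array}{c|ccc}
 \text{tolerance} & \delta\le\eta/\kappa & \eta/\kappa\le\delta\le\eta & \delta\ge\eta\\ \hline
 \text{cost} & \kappa^{7/2}\eta^{-2} & \kappa^{2}\delta^{-3/2}\eta^{-1/2} & \kappa^{2}\eta^{-2}
\end{array}
\]
\item Matching lower bounds in all three regimes when $\varepsilon$ is small, for every deterministic algorithm. They also cover the usual approximate KKT conditions $\varepsilon=\delta=\eta$.
\item A proof that gradient descent with \emph{exact} hypergradients and a constant stepsize needs $\Omega(\kappa^3\eta^{-2})$ iterations in all three regimes.
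\end{itemize}
For $\delta\ge\eta$, the total work of our method is thus smaller than the number of iterations of exact hypergradient descent, by a factor of order $\kappa/\log\kappa$.

\subsection{Existing work}
Error bounds for a single inexact hypergradient are given in \cite{Ped,GFPS,MO,ER}, and \cite{MAID} uses them to adapt the tolerances during learning. In all of these works the aim is to keep $h$ close to $\nabla F$.

Complexity results have concentrated on the target $\|\nabla F\|\le\eta$, which is the case $\varepsilon=\delta=0$ of \eqref{eq_target}. The best upper bound is $\widetilde\bigO(\kappa^{7/2}\eta^{-2})$; see \cite{GW,JYL,CJZ}. Chen, Ji and Zhang \cite{CJZ} proved a lower bound with exponent $5/2$. Zhang et al.~\cite{Zhang} recently obtained $7/2$, up to logarithms, for randomized first-order algorithms. The first column of our table is therefore not new. We know of no earlier $\eta^{-2}$ bound for \eqref{eq_target} with a smaller power of $\kappa$ on this problem class. This includes methods built on the constraint $\nabla_xg=0$, such as \cite{SGHA}.

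Our search direction is classical. With exact subproblem solves it is a projected gradient on the manifold $\nabla_xg=0$ \cite{Rosen,Luen}, taken in a weighted norm, and the iteration count follows the pattern of Riemannian gradient descent \cite{BAC}. Related directions appear as natural gradients \cite{NLY} and in the bilevel flow of \cite{Safe}. Our preconditioner is a polynomial version of the Schur complement approximation of Pearson and Wathen \cite{PW}.

The lower bound uses the zero-chain and resisting oracle technique of \cite{CDHS}. Slowing a nonconvex chain down by long paths between its links is an idea from \cite{SH,LTZJ,CJZ}. Amplification by a scalar lower-level variable is used in \cite{Zhang,PY}. Hierarchies of chains, penalties on negative coordinates, and reading a chain variable at the two ends of a quadratic system all appear in \cite{Zhang}.

\subsection{Contributions}
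The main contribution is the sharp dependence of the complexity on $\delta$. For the upper bound, we tie the weight in the norm to the ratio $\eta/\delta$, give computable stopping rules for both subproblems, and precondition the resulting linear system.

Lower bounds for $\|\nabla F\|$ do not carry over to \eqref{eq_target}, because a residual $\delta$ can cancel a hypergradient of size $\kappa\delta$. Our instance must defeat every admissible pair $(x,q)$. Its links are joined by quadratic systems that can be crossed only by alternating products with $A$ and $B$, in the same proportion as our linear solver uses them.

Section~\ref{sec_background} gives the assumptions and interprets \eqref{eq_target}. Section~\ref{sec_alg} presents the algorithm, and Section~\ref{sec_bounds} states and proves the complexity bounds.

\subsection{Notation}
We use $\|\cdot\|$ for Euclidean norms and the induced norms of matrices and higher derivatives. We write $z=(x,\theta)$, $\mu=1/\kappa$ and $t_+=\max\{t,0\}$. The matrix $J=[A\ \,B]$ is the derivative of $\nabla_xg$ with respect to $z$. The relation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

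\section{Background}\label{sec_background}
Fix $\kappa\ge2$ and $\Delta\ge1$. All other problem constants are normalized to one.

\begin{assumption}\label{ass_g}
The function $g$ is twice continuously differentiable, $A(z)\succeq\mu I$ and $\|J(z)\|\le1$ for all $z$, and $J$ is $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass_f}
The gradient $\nabla f$ is $1$-Lipschitz, and $\|\nabla f(x^*(\theta),\theta)\|\le1$ whenever $F(\theta)\le F(0)$. Moreover, $F(0)-\inf F\le\Delta$ and $\|x^*(0)\|\le1$.
\end{assumption}

The gradient bound follows from the Lipschitz condition if $f\ge0$ and $F(0)\le\frac12$, so least-squares losses are covered. An \emph{oracle call} takes $z,v\in\R^{d+n}$ and returns $f(z)$, $\nabla f(z)$, $g(z)$, $\nabla g(z)$ and $\nabla^2g(z)v$. A deterministic algorithm may choose its calls and its output $\theta$ as arbitrary functions of earlier answers, and must work in all dimensions.

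For $q\in\R^d$, define the linear residual and the inexact hypergradient by
\[
 u(z,q):=A(z)q-\nabla_xf(z),\qquad h(z,q):=\nabla_\theta f(z)-B(z)^Tq .
\]
Then
\begin{equation}\label{eq_ident}
 \nabla f=J^Tq+(-u,h),\qquad\text{and}\qquad \nabla F(\theta)=h+B^TA^{-1}u\quad\text{if }x=x^*(\theta),
\end{equation}
where the second identity follows from the implicit function theorem.

\begin{definition}
A parameter $\theta$ is \emph{$(\varepsilon,\delta,\eta)$-stationary} if there are $x,q\in\R^d$ such that \eqref{eq_target} holds at $(x,\theta)$.
\end{definition}

In our normalization, the a posteriori bound of \cite{ER} gives $\|h-\nabla F\|\lesssim\kappa^3\varepsilon+\kappa\delta$ for small tolerances. This is a forward error, and it can exceed $\eta$ once $\delta>\eta/\kappa$. The backward error has no factor of $\kappa$.

\begin{lemma}\label{lem_backward}
A parameter $\theta$ is $(\varepsilon,\delta,\eta)$-stationary if and only if there are vectors with $\|a\|\le\varepsilon$ and $\|b\|\le\delta$ such that problem \eqref{eq_problem} with objectives $g-a^Tx$ and $f+b^Tx$ has an exact hypergradient of norm at most $\eta$ at $\theta$.
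\end{lemma}
\begin{proof}
The linear terms leave $A$ and $B$ unchanged. The pair $(x,q)$ solves both subproblems of the perturbed problem exactly if and only if $a=\nabla_xg(z)$ and $b=u(z,q)$. In that case its hypergradient is $h(z,q)$.
\end{proof}

For a least-squares loss, $(0,\delta,\eta)$-stationarity is therefore $\eta$-stationarity for a ground truth within distance $\delta$ of $x^\dagger$. This is a natural target when $x^\dagger$ is itself measured or quantized. For $\varepsilon=\delta=\eta$, the conditions \eqref{eq_target} are the approximate KKT conditions for minimizing $f$ subject to $\nabla_xg=0$.

\section{Least-Squares Hypergradient Algorithm}\label{sec_alg}
Given $\eta>0$ and $\delta\ge0$, set
\begin{equation}\label{eq_w}
 w:=\min\{\kappa,\max\{1,\eta/\delta\}\},\qquad \tau:=\eta/w,
\end{equation}
with $w=\kappa$ if $\delta=0$. We keep the framework of \cite{ER} and change only the choice of $q$. Instead of minimizing $\|u\|$, we minimize $\|u\|^2+\|h\|^2/w^2$. This is a linear least-squares problem with residual
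\[
 e(z,q):=\begin{pmatrix}u\\ h/w\end{pmatrix}=Kq-b,\qquad
 K:=\begin{pmatrix}A\\ -B^T/w\end{pmatrix},\qquad
 b:=\begin{pmatrix}\nabla_xf\\ -\nabla_\theta f/w\end{pmatrix}.
\]
Its optimality condition is $K^Te=Au-Bh/w^2=0$, which says that $(u,-h/w^2)$ lies in the null space of $J$. At $x=x^*(\theta)$, combining this with \eqref{eq_ident} gives
\[
 h=\big(I+w^{-2}\,\partial x^*(\theta)^T\partial x^*(\theta)\big)^{-1}\nabla F(\theta).
\]
The residual $u$ thus removes the components of $\nabla F$ that would move $x^*$ the most. As a result, stepsizes of order $1/(\kappa w^2)$ become possible in place of $1/\kappa^3$.

\begin{algorithm}[h]
\caption{Descent with least-squares hypergradients}\label{alg}
\begin{algorithmic}[1]
\Require $w$ and $\tau$ from \eqref{eq_w}; set $\gamma=\tau/100$, $t=\tau/(10\kappa)$, $\theta_0=0$ and $x_{-1}=q_{-1}=0$
\For{$k=0,1,\dots$}
\State\label{step_x} Run Nesterov's method from $x_{k-1}$ until $z_k=(x_k,\theta_k)$ has $\|\nabla_xg(z_k)\|\le\gamma/\kappa^2$.
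\State\label{step_q} Run preconditioned CG (Lemma~\ref{lem_pcg}) from $q_{k-1}$ until $\|K(z_k)^Te(z_k,q_k)\|\le\gamma/\kappa$.
\State Set $S_k=\|e(z_k,q_k)\|$. If $S_k\le\tau/4$, return $\theta_k$.
\State Set $\theta_{k+1}=\theta_k-\dfrac{t}{w^2S_k}\,h(z_k,q_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Upper and lower complexity bounds}\label{sec_bounds}
In the following statements, a \emph{problem} is a pair $(f,g)$ satisfying Assumptions~\ref{ass_g} and~\ref{ass_f}, and $w$ is given by \eqref{eq_w}.

\begin{theorem}[Upper bound]\label{thm_upper}
Let $0<\eta\le1$ and $\delta\ge0$. On every problem, Algorithm~\ref{alg} returns a $(0,\delta,\eta)$-stationary parameter after at most $100\Delta\kappa w^2/\eta^2$ updates of $\theta$ and
\[
 \bigO\big(\Delta\,\kappa^2w^{3/2}\eta^{-2}\log\kappa\big)
\]
oracle calls.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm_lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let
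\begin{equation}\label{eq_small}
 \kappa\ge\kappa_0,\qquad \eta>0,\qquad 0\le\varepsilon,\delta,\eta\le c\,\kappa^{-4}\Delta^{-1/2}.
\end{equation}
Suppose a deterministic algorithm returns an $(\varepsilon,\delta,\eta)$-stationary parameter on every problem. Then on some problem its number of oracle calls is at least
\begin{enumerate}
\item[(a)] $c\,\Delta\,\kappa^2\eta^{-2}/\log\kappa$;
\item[(b)] $c\,\Delta\,\kappa^2w^{3/2}\eta^{-2}/\log\kappa$, if in addition $\varepsilon\le\eta/(w\kappa^2)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact hypergradients]\label{thm_exact}
Suppose \eqref{eq_small} holds. For every stepsize $t>0$ there is a problem on which the iteration $\theta_{k+1}=\theta_k-t\nabla F(\theta_k)$, started at $0$, has no $(\varepsilon,\delta,\eta)$-stationary iterate with $k\le c\,\Delta\,\kappa^3\eta^{-2}$.
\end{theorem}

Under \eqref{eq_small}, Theorems~\ref{thm_upper} and~\ref{thm_lower} match up to a factor $\log^2\kappa$ for every $\delta$ when $\varepsilon=0$, and for every $\varepsilon$ when $\delta\ge\eta$.

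\subsection{Proof of Theorem~\ref{thm_upper}}
Since $w\ge1$, the singular values of $K$ lie in $[\mu,1]$, and $K$ and $b$ are $1$-Lipschitz in $z$. If $q^\circ$ minimizes $\|e(z,\cdot)\|$, then $K^Te=K^TK(q-q^\circ)$. Hence
\begin{gather}
 \|K^Te\|\le\|K(q-q^\circ)\|\le\kappa\|K^Te\|,\label{eq_energy}\\
 \|e(z,q)-e(z',q)\|\le(1+\|q\|)\,\|z-z'\|.\label{eq_elip}
\end{gather}

\begin{lemma}\label{lem_pcg}
There is a preconditioner with which the conjugate gradient method (CG) for $K^TKq=K^Tb$ reduces $\|K(q-q^\circ)\|$ by any factor $\Gamma\ge2$ in $\bigO(\kappa w^{-1/2}\log\Gamma)$ oracle calls.
\end{lemma}
\begin{proof}
Let $M=A+I/w$. Every eigenvalue $a$ of $A$ satisfies $a/(a+1/w)\ge w/(w+\kappa)\ge w/(2\kappa)$. Therefore
\[
 \frac{w^2}{4\kappa^2}M^2\preceq A^2\preceq K^TK=A^2+\frac{BB^T}{w^2}\preceq M^2 .
\]
The spectrum of $M$ lies in $[1/w,2]$. Chebyshev polynomials give a polynomial $\pi$ of degree $\bigO(\sqrt w)$ with $\frac12\le a\pi(a)\le\frac32$ on this interval. With $\pi(M)^2$ as the approximate inverse, the preconditioned system has condition number at most $36\kappa^2/w^2$. By the standard bound in the energy norm \cite[Section 5.1]{NW}, CG needs $\bigO((\kappa/w)\log\Gamma)$ iterations. Each uses $\bigO(\sqrt w)$ products with $A$ and $\bigO(1)$ products with $B$ and $B^T$.
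\end{proof}

Write $z_k^*=(x^*(\theta_k),\theta_k)$.

\begin{lemma}\label{lem_descent}
Suppose $F(\theta_k)\le F(0)$. Then $S_k\le2$, $1+\|q_k\|\le2\kappa$ and $\|e(z_k^*,q_k)-e(z_k,q_k)\|\le2\gamma$. If also $S_k>\tau/4$, then
\[
 \|z_{k+1}^*-z_k^*\|\le1.2\,t\qquad\text{and}\qquad F(\theta_{k+1})\le F(\theta_k)-\frac{\tau^2}{100\kappa}.
\]
\end{lemma}
\begin{proof}
Strong convexity gives $\|z_k-z_k^*\|\le\gamma/\kappa$, so $\|b(z_k)\|\le1+\gamma$. The vectors $Kq^\circ$ and $b-Kq^\circ$ are orthogonal projections of $b$, and $\|K(q_k-q^\circ)\|\le\gamma$ by \eqref{eq_energy}. Thus $S_k\le1+2\gamma$ and $\|q_k\|\le\kappa(1+2\gamma)$. Together with \eqref{eq_elip}, this proves the first three claims.

Now let $S_k>\tau/4$. Write $(u,h)$ for the residuals at $(z_k,q_k)$ and $(\hat u,\hat h)$ for those at $(z_k^*,q_k)$. The vector $p=(u,-h/w^2)/S_k$ has $\|p\|\le1$, and
\[
 \|J(z_k^*)p\|\le\|J(z_k)p\|+\frac\gamma\kappa\le\frac{\gamma}{\kappa S_k}+\frac\gamma\kappa\le\frac{0.05}{\kappa}.
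\]
Subtracting $A(z_k^*)^{-1}J(z_k^*)p$ from its $x$-component gives a vector $\bar p$ with $J(z_k^*)\bar p=0$ and $\|\bar p-p\|\le0.05$. By \eqref{eq_ident},
\begin{align*}
 \nabla f(z_k^*)^T\bar p=(-\hat u,\hat h)^T\bar p
 &\le-\frac{e(z_k^*,q_k)^Te(z_k,q_k)}{S_k}+0.05\|\hat u\|\\
 &\le-S_k+2\gamma+0.05(S_k+2\gamma)\le-\tau/5 .
\end{align*}
The point $z_k^*+t\bar p$ has $\theta$-component $\theta_{k+1}$. Since $J(z_k^*)\bar p=0$ and $J$ is $1$-Lipschitz, $\|\nabla_xg\|\le(1.05t)^2/2\le0.56t^2$ at this point. It therefore lies within $0.56\kappa t^2$ of $z_{k+1}^*$. As $\kappa t\le0.1$, we get $\|z_{k+1}^*-z_k^*\|\le1.2t$. Finally, Assumption~\ref{ass_f} gives
\[
 F(\theta_{k+1})-F(\theta_k)\le-\frac{t\tau}5+0.56\kappa t^2+\frac{(1.2t)^2}{2}\le-\frac{t\tau}5+\kappa t^2=-\frac{\tau^2}{100\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
By induction, Lemma~\ref{lem_descent} applies at every iteration, so there are at most $100\kappa\Delta/\tau^2$ updates. At termination $\|e(z_k^*,q_k)\|\le\tau/4+2\gamma\le\tau/2$. Hence $\|u\|\le\tau/2$ and $\|h\|\le\eta/2$ at $(z_k^*,q_k)$. If $\delta\ge\eta/\kappa$, then $\tau\le\delta$ and $\theta_k$ is $(0,\delta,\eta)$-stationary. Otherwise $\tau=\eta/\kappa$, and \eqref{eq_ident} gives $\|\nabla F(\theta_k)\|\le\eta$, so $\theta_k$ is $(0,0,\eta)$-stationary.

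Consider the cost of an iteration $k\ge1$. Step~\ref{step_x} starts within $\gamma/\kappa+1.2t\le\tau/\kappa$ of $x^*(\theta_k)$, and a distance of $\gamma/\kappa^2$ is enough to stop. Nesterov's method achieves this in $\bigO(\sqrt\kappa\log\kappa)$ calls \cite[Section 2.2]{Nes}. Next, $\|z_k-z_{k-1}\|\le1.2t+2\gamma/\kappa=0.14\tau/\kappa$, so
\[
 \|K(z_k)^Te(z_k,q_{k-1})\|\le\gamma/\kappa+(S_{k-1}+2\kappa)\|z_k-z_{k-1}\|\le\tau .
\]
By \eqref{eq_energy}, step~\ref{step_q} needs a reduction by at most $\Gamma=100\kappa^2$. Since $\sqrt\kappa\le\kappa w^{-1/2}$, the iteration costs $\bigO(\kappa w^{-1/2}\log\kappa)$ calls. Iteration $0$ costs $\bigO(\kappa w^{-1/2}\log(\kappa/\tau))$ calls. Summing and using $\tau=\eta/w\le1$ and $\Delta\ge1$ gives the bound.
\end{proof}

\begin{remark}
If $\delta\ge\eta/\kappa$ and $0<\varepsilon\le1$, an explicit pair $(x,q)$ satisfying \eqref{eq_target} is obtained by keeping $q_k$ and continuing the last lower-level solve until $\|\nabla_xg\|\le\min\{\varepsilon,\gamma/\kappa^2\}$. By \eqref{eq_elip}, we still have $\|e\|\le\tau/4+4\gamma\le\tau/2$. So $\varepsilon$ adds only $\bigO(\sqrt\kappa\log(\kappa/\varepsilon))$ calls, while $\delta$ changes the total cost by a factor of up to $\kappa^{3/2}$.
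\end{remark}

\subsection{Proof of Theorem~\ref{thm_lower}}
We prove a lower bound of order $\Delta\kappa^2w^{3/2}\eta^{-2}/\log\kappa$ in two cases at once.
\begin{itemize}
\item \emph{Case I:} $w$ and $\tau$ are given by \eqref{eq_w}, with $\delta\le\tau$ and $\kappa^2\varepsilon\le\tau$.
\item \emph{Case II:} we set $w=1$ and $\tau=\eta$, and assume nothing beyond \eqref{eq_small}.
\end{itemize}
Case II gives (a), and also (b) when $\delta\ge\eta$. If $\delta<\eta$, then $\tau=\max\{\delta,\eta/\kappa\}$ and (b) is Case I.

We use small absolute constants $c\ll c_0\ll c_1\ll1$, chosen in the order $c_1,c_0,c$. The constants hidden in $\lesssim$ do not depend on them. Put
\[
 D:=1+\frac{\delta+\kappa^2\varepsilon}{\tau},\qquad \lambda:=\frac{\tau}{c_0^2\kappa},\qquad \ell:=\kappa\lambda D,\qquad L:=\lceil\log_2\kappa\rceil,\qquad\Lambda:=L+4 .
\]
In Case I we have $D\le3$. In both cases $\ell=(\tau+\delta+\kappa^2\varepsilon)/c_0^2$, so \eqref{eq_small} gives
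\begin{equation}\label{eq_scales}
 \kappa^2\ell\le c_0^2,\qquad \kappa\lambda\le\Delta^{-1/2}.
\end{equation}
Let $T$ be the largest number of the form $2^{k+1}-1$ with $T\le\Delta/(\kappa\lambda^2\Lambda)$. By \eqref{eq_small}, $T>2^{L+2}$.

The instance is a nonconvex chain with $T$ links. The variable of link $j$ has two copies, $\alpha_j$ and $\beta_j$, at the two ends of a quadratic \emph{wire} that takes about $\kappa/\sqrt w$ calls to cross. The chain needs curvature of order $\kappa$, which is too large for $f$. We obtain it from an extra lower-level variable whose multiplier has size $\kappa$. To keep $J$ Lipschitz, we split the chain into pieces, each with a single length scale.

\paragraph{The wires.}
Let $\nu=\lceil\kappa/w\rceil$ and $m=\lceil\sqrt w/100\rceil$. A wire has upper-level variables $\theta_1,\dots,\theta_{3\nu}\in\R$ and lower-level blocks $y_1,\dots,y_{3\nu-1}$. Let $v_\inn,v_\out\in\R^{3\nu}$ be the indicator vectors of the first and last $\nu$ coordinates, scaled to unit length.

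In Case I, $y_i\in\R^{5m}$, and $\mathcal L$ is the Laplacian of the path on $5m$ vertices. Let $e_1,e_3,e_5$ be the unit-length indicator vectors of the first, middle and last $m$ vertices. There are two more lower-level variables $y_\inn,y_\out\in\R$. The wire's objective is
\[
 \mu\|y\|^2+\frac1{20}\sum_i\Big[\tfrac12y_i^T\mathcal Ly_i-y_i^T(\theta_ie_1-\theta_{i+1}e_5)\Big]
 +\frac1{20}\Big[\frac{y_\inn^2+y_\out^2}{2w}-y_\inn v_\inn^T\theta-y_\out v_\out^T\theta\Big],
\]
where $y$ collects all its lower-level variables. Its \emph{readouts} are $\alpha=y_\inn$, $\beta=y_\out$ and $\xi_i=e_3^Ty_i$.

In Case II, $y_i\in\R$ and the objective is $\mu\|y\|^2-\frac1{20}\sum_iy_i(\theta_i-\theta_{i+1})$. The readouts are $\alpha=v_\inn^T\theta$, $\beta=v_\out^T\theta$ and $\xi_i=y_i$.

Take $T$ independent wires. Write their total objective as $g_0(y,\theta)=\frac12y^TA_0y-y^TB_0\theta$, and their readouts as $R(y,\theta)=(\alpha,\beta,\xi)$ with $\alpha,\beta\in\R^T$. Directly from the definitions, $A_0\succeq2\mu I$, $\|[A_0\ B_0]\|\le\frac12$ and $\|R\|\le1$. Let $\mathcal T=\{(y,\theta):A_0y=B_0\theta\}$.

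\begin{lemma}\label{lem_wire}
\begin{enumerate}
\item[(i)] On $\mathcal T$ we have $\|\alpha-\beta\|\lesssim\|\xi\|$.
\item[(ii)] Every pair $(\alpha,\xi)$ is attained at a point of $\mathcal T$ with $\|y\|+w\|\theta\|\lesssim\|\alpha\|+\|\xi\|$.
\item[(iii)] The coordinates can be partitioned, wire after wire, into a sequence of at least $T\nu m$ groups such that $g_0$ couples only equal or consecutive groups and each readout depends on a single group. For $\alpha_j$ this is the first group of wire $j$, and for $\beta_j$ it is the last.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat one wire. We claim that on $\mathcal T$
\[
 \alpha=w'v_\inn^T\theta,\qquad\beta=w'v_\out^T\theta,\qquad\xi_i=\kappa'(\theta_i-\theta_{i+1}),\qquad\|y\|\lesssim\|\xi\|+w\|\theta\|,
\]
for some $w'\asymp w$ and $\kappa'\asymp\kappa$. This is immediate in Case II.

In Case I, $w'=(40\mu+1/w)^{-1}$ and $y_i=\frac1{20}M^{-1}(\theta_ie_1-\theta_{i+1}e_5)$, where $M=2\mu I+\mathcal L/20$. On constant vectors $M^{-1}$ acts as $\kappa/2$. On their orthogonal complement it has norm at most $125m^2$, since the spectral gap of $\mathcal L$ is at least $4/(25m^2)$. By reflection symmetry $e_3^TM^{-1}e_1=e_3^TM^{-1}e_5$. This number differs from $\kappa/10$ by at most $125m^2$, which is at most $\kappa/20$ for $\kappa\ge10^4$. This gives the formula for $\xi_i$. The same splitting gives $\|y_i\|\lesssim\kappa|\theta_i-\theta_{i+1}|+m^2(|\theta_i|+|\theta_{i+1}|)$, and $m^2\lesssim w$ completes the claim.

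By Cauchy--Schwarz, any two entries of $\theta$ differ by at most $\sqrt{3\nu}\|\xi\|/\kappa'$. Hence $|\alpha-\beta|\lesssim w\nu\|\xi\|/\kappa\lesssim\|\xi\|$, which is (i). The vector $\xi$ prescribes the differences of $\theta$, and $\alpha/(w'\sqrt\nu)$ is the mean of its first $\nu$ entries. These determine $\theta$, with $\|\theta\|\lesssim|\alpha|/w+\nu\|\xi\|/\kappa$. This gives (ii).

For (iii), list the coordinates as $y_\inn,\theta_1,y_1,\theta_2,\dots,y_{3\nu-1},\theta_{3\nu},y_\out$, omitting the two ends in Case II. Everything up to $\theta_\nu$ is one group, and everything from $\theta_{2\nu+1}$ on is another. In Case I, the supports of $e_1$, $e_3$ and $e_5$ in each remaining block form one group each. Every other coordinate is a group by itself.
\end{proof}

\paragraph{The chain.}
Fix the following smooth functions on $\R$:
\begin{itemize}
\item $\omega$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\omega'>0$ on $(1,2)$;
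\item $\psi(t)=\omega(t/2+3/4)$, which vanishes for $t\le\frac12$ and has $\psi'>0$ on $[1,2]$;
\item $\Phi(t)=1/(1+\exp(-t))$;
\item $\chi$, odd and nondecreasing, with $\chi(t)=t$ on $[-1,1]$ and $\chi$ constant on $[2,\infty)$.
\end{itemize}
Number the nodes of a complete binary tree $1,\dots,T$ in post-order: left subtree, right subtree, root. Leaves have height $0$. Define
\[
 \sigma_k=\begin{cases}\Lambda2^{k/2},&k<L,\\ \Lambda\kappa\,2^{3(k-L)/4},&k\ge L,\end{cases}
 \qquad N_0=\sigma_0,\qquad N_k=2N_{k-1}+3\sigma_k .
\]
Since $\sum_k2^{-k}\sigma_k\lesssim\Lambda$, we have $N_k\lesssim\Lambda2^k$. For a node $j$ of height $k$, write $\sigma(j)=\sigma_k$, $\omega_j=\omega(\beta_j/\sigma_k)$, $\psi_j=\psi(\beta_j/\sigma_k)$ and $\Phi_j=\Phi(\alpha_j/\sigma_k)$.

For a leaf, set $P_j=E_j=\sigma_0\Phi_j$. For a node of height $k\ge1$ with left child $a$ and right child $b$, set
\begin{align*}
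 E_j&=\omega_a(1+\omega_b)N_{k-1}+\omega_a\omega_b\,\sigma_k\Phi_j+\sigma_{k-1}(\psi_a+\psi_b),\\
 P_j&=(1-\omega_a)P_a+\omega_a(1-\omega_b)P_b+E_j .
\end{align*}
Thus a finished subtree is switched off and replaced by the constant $N_{k-1}$. Let $P=P_T$. Unrolling the recursion gives $P=\sum_kQ_k$, where
\[
 Q_k=\sum_{j\text{ of height }k}\pi_jE_j,\qquad \pi_T=1,\qquad\pi_a=\pi_j(1-\omega_a),\qquad\pi_b=\pi_j\,\omega_a(1-\omega_b).
\]
Let $P_\up=\sum_{k>L}Q_k$. We say that a smooth function $H$ has \emph{scale} $\sigma$ and \emph{weight} $\vartheta$ if $\|\nabla^iH\|\lesssim\vartheta\sigma^{2-i}$ everywhere for $i=0,1,2,3$.

\begin{lemma}\label{lem_chain}
\begin{enumerate}
\item[(i)] $P$ and $P_\up$ are nondecreasing in every variable, and $0\le P_\up\le P\lesssim\Lambda T$.
\item[(ii)] For $k\le L$, $Q_k$ has scale $\Lambda2^{k/2}$ and weight $1/\Lambda$. Also $\|\nabla P_\up\|\lesssim(T/\kappa)^{1/4}$ and $\|\nabla^2P_\up\|\lesssim1/\kappa$.
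\item[(iii)] Near a point with $\beta_i=0$ for all $i\ge j$, no $Q_k$ depends on $\beta_j,\dots,\beta_T$ or on $\alpha_{j+1},\dots,\alpha_T$.
\item[(iv)] There is an absolute constant $c_2>0$ such that, if $\beta_T\le1$ and $\|\nabla P\|<c_2$, then some node has $\beta_j\le\sigma(j)$ and $|\alpha_j|\ge2\sigma(j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Rewrite the recursion as
\[
 P_j=(1-\omega_a)P_a+\omega_a\big[N_{k-1}+(1-\omega_b)P_b+\omega_b(N_{k-1}+\sigma_k\Phi_j)\big]+\sigma_{k-1}(\psi_a+\psi_b).
\]
By induction $0\le P_j\le N_k$. The functions $P_a,P_b\le N_{k-1}$ do not depend on $\beta_a$ or $\beta_b$, and the right-hand side is nondecreasing in $\omega_a$, $\omega_b$, $P_a$, $P_b$ and $\Phi_j$. So $P_j$ is nondecreasing. The function $P_\up$ obeys the same recursion, started from zero at height $L$.

(ii) Fix $k$, a point and a unit direction. Let $\sigma=\sigma_{\max\{k-1,0\}}$, and define $[H]=\sum_{i=0}^3\sigma^i|H^{(i)}|/i!$ using derivatives in that direction. By Leibniz's rule, $[HH']\le[H][H']$. At a node of height $k'>k$ with children $a,b$,
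\[
 [1-\omega_a]+[\omega_a(1-\omega_b)]\le1+C\sigma/\sigma_{k'-1}.
\]
The $\sigma_{k'}$ grow at least geometrically, so the product of these bounds over $k'>k$ is $\bigO(1)$. Hence the sum of $[\pi_j]$ over the nodes of height $k$ is $\bigO(1)$. As $[E_j]\lesssim N_k$, we get $[Q_k]\lesssim N_k$, and by polarization $\|\nabla^iQ_k\|\lesssim\Lambda2^k/\sigma^i$.

For $k\le L$ we have $\sigma\asymp\Lambda2^{k/2}$, which gives the first claim. For $k>L$ we get $\|\nabla Q_k\|\lesssim2^{(k-L)/4}$ and $\|\nabla^2Q_k\|\lesssim\kappa^{-1}2^{-(k-L)/2}$. Summing over $k$ gives the rest.

(iii) The functions $\omega$ and $\psi$ vanish near $0$. For $i>1$, the variable $\alpha_i$ occurs only in a product with $\omega_{i-1}$. Indeed, if $i$ is an internal node, then $i-1$ is its right child. If $i$ is a leaf, then it is the first leaf of a right subtree whose left sibling is $i-1$, so $\pi_i$ contains the factor $\omega_{i-1}$.

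(iv) Let $c_2=\min\{\min_{[1,2]}\psi',\min_{[-2,2]}\Phi'\}$. We walk down from the root through nodes with $\pi_j=1$ and $\beta_j\le\sigma(j)$. At such a node with children $a,b$, the proof of (i) gives $\partial P/\partial\beta_a\ge\psi'(\beta_a/\sigma(a))$. So $\beta_a/\sigma(a)\notin[1,2]$, and likewise for $b$. If $\beta_a<\sigma(a)$, move to $a$. Otherwise $\omega_a=1$, and if $\beta_b<\sigma(b)$ we move to $b$. The walk ends at a leaf or at a node with $\omega_a=\omega_b=1$. There $\partial P/\partial\alpha_j=\Phi'(\alpha_j/\sigma(j))$, which forces $|\alpha_j|\ge2\sigma(j)$.
\end{proof}

\paragraph{The penalties.}
Lemma~\ref{lem_chain}(iv) leaves two possibilities, and we add a term against each. The first acts when some $\alpha_j$ is very negative. Let $\varphi$ vanish on $(-\infty,0]$ and satisfy $\varphi''(t)=2\omega(1+2t)$. Define
\begin{align*}
 \Sigma_l&=\sum_j\varphi(l-L-1-\alpha_j)\quad(-1\le l<L), & \Sigma_L&=\sum_j(-1-\alpha_j)_+^2,\\
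 W_l&=2^l\chi(\Sigma_l/4^l)\quad(0\le l<L), & W_L&=\sqrt{4^L+\Sigma_L}.
\end{align*}

\begin{lemma}\label{lem_penalty}
Each $W_l$ is nonincreasing in every variable. For $l<L$, it has scale $2^{2l/3}$ and weight $2^{-l/3}$. The gradient $\nabla W_L$ has norm at most $1$ and is $(1/\kappa)$-Lipschitz. If some $\alpha_j\le-\Lambda$, then $\|\nabla W_l\|\ge1/3$ for some $l$.
\end{lemma}
\begin{proof}
Monotonicity is clear. We have $\varphi(t)\le t_+^2$ and $\varphi'(t)^2\le4\varphi(t)$, and $\varphi'(t+1)\ge2t+1$ for $t\ge0$. Hence
\[
 4\Sigma_{l-1}\le\|\nabla\Sigma_l\|^2\le4\Sigma_l\qquad(0\le l<L).
\]
The second and third derivatives of these $\Sigma_l$ are diagonal and bounded, and $W_l$ is constant where $\Sigma_l\ge2\cdot4^l$. By the chain rule, the derivatives of $W_l$ of orders $0,1,2,3$ are bounded by constants times $2^l,1,2^{-l},2^{-l}$. This gives the scale and weight. With $v=(-1-\alpha)_+$ we have $\nabla W_L=-v/\sqrt{4^L+\|v\|^2}$, which gives the bounds for $W_L$.

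If some $\alpha_j\le-\Lambda$, then $\Sigma_{-1}\ge\varphi(2)\ge1$. Take the least $l\in\{0,\dots,L-1\}$ with $\Sigma_l\le4^l$. Then $\Sigma_{l-1}\ge4^{l-1}$, so $\|\nabla W_l\|=2^{-l}\|\nabla\Sigma_l\|\ge1$. If there is no such $l$, then $\Sigma_L\ge\Sigma_{L-1}>4^{L-1}$, so $\|\nabla W_L\|\ge1/\sqrt5$.
\end{proof}

The second term acts when $\alpha_j$ runs ahead of $\beta_j$. Let $\bar\omega(t)=\int_0^t\omega$, so that $(t-2)_+\le\bar\omega(t)\le(t-1)_+$. Define
\[
 V_j=\bar\omega\big(\alpha_j-\sigma(j)-2-\bar\omega(\beta_j-\sigma(j))\big),\qquad V=c_1D^2\chi\Big(\sum_jV_j/D^2\Big).
\]
From these definitions,
\begin{equation}\label{eq_V}
\begin{gathered}
 V_j\le(\alpha_j-\beta_j-1)_+\le(\alpha_j-\beta_j)^2,\qquad(\partial_{\alpha_j}+\partial_{\beta_j})V_j\ge0,\\
 (\partial_{\alpha_j}+\partial_{\beta_j})V_j=1\quad\text{if }\beta_j\le\sigma(j)\text{ and }\alpha_j\ge\sigma(j)+4 .
\end{gathered}
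\end{equation}
The $V_j$ involve disjoint pairs of variables and have bounded second and third derivatives. Since $\omega^2\lesssim\bar\omega$, they also satisfy $\|\nabla V_j\|^2\lesssim V_j$. It follows that $|V|\lesssim D^2$, $\|\nabla V\|\lesssim c_1D$ and $\|\nabla^2V\|,\|\nabla^3V\|\lesssim1$. So $V$ has scale $D$ and weight $1$, except that the bound of order three may fail in Case II.

Finally, we keep the two ends of each wire together by means of
\[
 U_0=(\kappa D)^2\chi\big(\|\xi\|^2/(\kappa D)^2\big),\qquad U_1=D\sqrt{(\kappa D)^2+\|\xi\|^2}.
\]
The function $U_0$ has scale $\kappa D$ and weight $1$, while $\|\nabla U_1\|\le D$ and $\|\nabla^2U_1\|\le1/\kappa$. Both gradients are nonnegative multiples of $\xi$. Using $U_0$ when $\|\xi\|\le\kappa D$ and $U_1$ otherwise, we get
\begin{equation}\label{eq_U}
 \|\nabla(U_1+\rho U_0)\|\ge\tfrac14\min\{\|\xi\|,D\}\qquad\text{for }\rho\ge\tfrac18 .
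\end{equation}

\paragraph{The instance.}
Let $H_\up=-P_\up+W_L+U_1$. Let $(H_p)_p$ be the list of functions
\[
 -Q_0,\dots,-Q_L,\qquad W_0,\dots,W_{L-1},\qquad-V,\qquad U_0,
\]
and let $H_\low$ be their sum. Their weights sum to $\bigO(1)$, and their scales lie in $[1,\kappa D]$ for $\kappa\ge\kappa_0$. In Case I, let $\ell_p$ be $\lambda$ times the scale of $H_p$. In Case II, let $\ell_p=\ell$.

The lower-level variable is $x=(s,y)$ with $s\in\R$. With $r=R(y,\theta)/\lambda$, define
\begin{equation}\label{eq_instance}
 G=c_0\lambda^2\sum_p\ell_p\,\chi(s/\ell_p)H_p(r),\qquad
 g=\mu s^2+g_0(y,\theta)-G,\qquad
 f=\frac s2+c_0\kappa\lambda^2H_\up(r).
\end{equation}

\begin{lemma}\label{lem_valid}
The pair \eqref{eq_instance} satisfies Assumptions~\ref{ass_g} and~\ref{ass_f}. Moreover $\|\nabla f\|\le1$ and $\|\nabla^2G\|\lesssim c_0\ell$ everywhere, and $\|\nabla_xg\|\le\varepsilon$ implies
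\begin{equation}\label{eq_close}
 \|(s,\,y-A_0^{-1}B_0\theta)\|\le c_0\lambda D .
\end{equation}
\end{lemma}
\begin{proof}
Take a term of $G$ with scale $\sigma$ and weight $\vartheta$. Differentiate it $a$ times in $s$ and $i$ times in $(y,\theta)$, where $a+i\le3$. The result is $\lesssim c_0\vartheta\,\ell_p^{1-a}(\lambda\sigma)^{2-i}\le c_0\vartheta\,\ell^{3-a-i}$, with one exception: in Case II, this may fail for $i=3$ and $H_p\ne U_0$. In that case $H_p(r)$ depends on $\theta$ alone, so this derivative does not enter the derivative of $J$.

Summing over $p$ gives $\|\nabla G\|\lesssim c_0\ell^2$ and $\|\nabla^2G\|\lesssim c_0\ell$, and shows that $J$ is $\bigO(c_0)$-Lipschitz. With \eqref{eq_scales}, this proves Assumption~\ref{ass_g}. The left-hand side of \eqref{eq_close} is at most $\kappa(\varepsilon+\|\nabla G\|)\lesssim(c_0^2+\kappa^2\ell)\lambda D$, so \eqref{eq_close} follows.

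The gradient of $H_\up$ is $\bigO(1/\kappa)$-Lipschitz, so $\nabla f$ is $\bigO(c_0)$-Lipschitz. Since $T/\kappa\le\Delta/(\kappa\lambda)^2$, \eqref{eq_scales} gives
\[
 c_0\kappa\lambda\|\nabla H_\up\|\lesssim c_0\kappa\lambda\big((T/\kappa)^{1/4}+D\big)\le c_0\big((\kappa\lambda)^{1/2}\Delta^{1/4}+\ell\big)\lesssim c_0 .
\]
Hence $\|\nabla f\|\le1$. By \eqref{eq_close}, $|s|\le c_0\lambda D$ at every lower-level solution. At $\theta=0$ it also gives $\|x^*(0)\|\le1$ and $\|r\|\le D$. The functions $W_L$ and $U_1$ are minimal at $0$ and $D$-Lipschitz. Therefore
\[
 F(0)-\inf F\lesssim c_0\lambda D+c_0\kappa\lambda^2(\Lambda T+D^2)\lesssim c_0\Delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_nostat}
If $\theta$ vanishes on the last group of wire $T$, then it is not $(\varepsilon,\delta,\eta)$-stationary for \eqref{eq_instance}.
\end{lemma}
\begin{proof}
Suppose that $x=(s,y)$ and $q=(q_s,q_y)$ satisfy \eqref{eq_target}. Write $r=(\alpha,\beta,\xi)$.

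\emph{Step 1: the multiplier of $s$.} We have $\|q\|\le\kappa(1+\delta)\le2\kappa$. Let $\rho=q_s/\kappa$. The $s$-component of $u$ gives $|2\rho-\frac12|\le\delta+2\kappa\|\nabla^2G\|$, so $\rho\in[\frac18,\frac12]$. By \eqref{eq_close}, $|s|<\ell_p$ for all $p$. Hence $G=c_0\lambda^2sH_\low(r)$ near the point. Define
\begin{gather*}
 H=H_\up+\rho H_\low=-Z-\rho V+U_1+\rho U_0,\\
 Z=(1-\rho)P_\up+\rho P-W_L-\rho\sum_{l<L}W_l .
\end{gather*}

\emph{Step 2: testing along $\mathcal T$.} Given $(\alpha',\xi')$, take $(y',\theta')\in\mathcal T$ from Lemma~\ref{lem_wire}(ii), and let $r'=R(y',\theta')=(\alpha',\beta',\xi')$. Multiply the first identity in \eqref{eq_ident} by $(0,y',\theta')$. The contribution of $g_0$ vanishes, and we obtain
\[
 c_0\kappa\lambda\,\nabla H(r)^Tr'=-u^T(0,y')+h^T\theta'-c_0s\,\nabla^2H_\low(r)\big[R(q_y,0),r'\big].
\]
The first two terms on the right are at most $\delta\|y'\|+\tau w\|\theta'\|$ in total. The last is $\lesssim c_0^2\kappa\lambda D\|r'\|=\tau D\|r'\|$. Since $c_0\kappa\lambda=\tau/c_0$,
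\begin{equation}\label{eq_test}
 |\nabla H(r)^Tr'|\lesssim c_0D\,(\|\alpha'\|+\|\xi'\|).
\end{equation}
If $\xi'=0$, the factor $D$ can be dropped. In Case I this is because $D\le3$. In Case II, $y'=\xi'=0$, so the term with $u$ vanishes. The term with $\nabla^2H_\low$ also vanishes, since $R(q_y,0)$ has only $\xi$-components and $H_\low$ is a function of $(\alpha,\beta)$ plus a function of $\xi$.

\emph{Step 3: monotonicity.} If $\xi'=0$, then $\beta'=\alpha'$ by Lemma~\ref{lem_wire}(i). Thus $\|(\nabla_\alpha+\nabla_\beta)(Z+\rho V)\|\lesssim c_0$. Every summand of $Z$ is nondecreasing in every variable, and $(\nabla_\alpha+\nabla_\beta)V\ge0$ entrywise by \eqref{eq_V}. No cancellation is possible, so
\begin{equation}\label{eq_each}
 \|\nabla Z\|,\quad\|\nabla P\|,\quad\max_l\|\nabla W_l\|,\quad\|(\nabla_\alpha+\nabla_\beta)V\|\ \lesssim\ c_0 .
\end{equation}

\emph{Step 4: the ends of the wires are close.} Take $\alpha'=0$ in \eqref{eq_test}. Since $\|\beta'\|\lesssim\|\xi'\|$,
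\[
 \|\nabla(U_1+\rho U_0)\|\lesssim c_0D+\|\nabla Z\|+\|\nabla V\|\lesssim c_1D .
\]
For small $c_1$, \eqref{eq_U} now gives $\|\xi\|\lesssim c_1D$. By \eqref{eq_close}, $r$ lies within $c_0D$ of $R(A_0^{-1}B_0\theta,\theta)/\lambda$. Lemma~\ref{lem_wire}(i) therefore gives $\|\alpha-\beta\|\lesssim c_1D$, and so $\|\alpha-\beta\|\le D$. By \eqref{eq_V}, $\sum_jV_j\le D^2$, which means $\nabla V=c_1\sum_j\nabla V_j$.

\emph{Step 5: contradiction.} By hypothesis $v_\out^T\theta=0$ on wire $T$. So $\beta_T=0$ in Case II, and $|\beta_T|\le c_0D\le1$ in Case I. By \eqref{eq_each} and Lemma~\ref{lem_chain}(iv), some node has $\beta_j\le\sigma(j)$ and $|\alpha_j|\ge2\sigma(j)$. Recall that $\sigma(j)\ge\Lambda\ge4$. Lemma~\ref{lem_penalty} and \eqref{eq_each} exclude $\alpha_j\le-\Lambda$. Hence $\alpha_j\ge\sigma(j)+4$, and \eqref{eq_V} gives $(\partial_{\alpha_j}+\partial_{\beta_j})V=c_1$. This contradicts \eqref{eq_each}, because $c_0\ll c_1$.
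\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Number the groups of Lemma~\ref{lem_wire}(iii) $1,\dots,N$, and let $\{s\}$ be group $0$. Then
\[
 N\ge T\nu m\gtrsim\frac{c_0^4\,\kappa\Delta}{\tau^2\Lambda}\cdot\frac\kappa w\cdot\sqrt w\asymp c_0^4\,\frac{\Delta\kappa^2w^{3/2}}{\eta^2\log\kappa}.
\]

We claim that if $z$ and $v$ vanish outside groups $0,\dots,k$, with $k<N$, then $\nabla f(z)$, $\nabla g(z)$ and $\nabla^2g(z)v$ vanish outside groups $0,\dots,k+1$. For $g_0$ this is Lemma~\ref{lem_wire}(iii). The functions $U_0$ and $U_1$ are radial, so they contribute only through readouts $\xi_i$ that are nonzero at $z$ or $v$. For the other terms, let $j$ be the first wire whose last group has index above $k$. Then $\beta_j,\dots,\beta_T$ and $\alpha_{j+1},\dots,\alpha_T$ vanish at $z$. Near $z$, no term depends on them, by Lemma~\ref{lem_chain}(iii) and the definitions of $W_l$ and $V$. All the remaining $\alpha_i$ and $\beta_i$ lie in groups up to $k+1$. This proves the claim.

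Now suppose an algorithm makes fewer than $N$ calls on every problem. Let $d$ and $n$ be the dimensions of \eqref{eq_instance}. For $X\in\R^{(d+2N)\times d}$ and $Y\in\R^{(n+2N)\times n}$ with orthonormal columns, define
\[
 \tilde f(x,\theta)=f(X^Tx,Y^T\theta),\qquad
 \tilde g(x,\theta)=g(X^Tx,Y^T\theta)+\tfrac\mu2\|x-XX^Tx\|^2 .
\]
This pair also satisfies Assumptions~\ref{ass_g} and~\ref{ass_f}. If $(x,\theta,q)$ satisfies \eqref{eq_target} for it, then $(X^Tx,Y^T\theta,X^Tq)$ satisfies \eqref{eq_target} for $(f,g)$.

We choose the columns while the algorithm runs, beginning with the column for $s$. At call $k$, we require all columns not yet chosen to be orthogonal to the corresponding parts of the query $(z,v)$. We then choose the columns of group $k$. In the original coordinates the query vanishes outside groups $0,\dots,k-1$. By the claim, the answer is determined by the columns chosen so far. At the end we choose the remaining columns, also making those of $Y$ orthogonal to the output $\theta$. The $2N$ extra dimensions leave room for all these choices.

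The vector $Y^T\theta$ then vanishes on group $N$. By Lemma~\ref{lem_nostat}, the output is not $(\varepsilon,\delta,\eta)$-stationary, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_exact}}
\begin{proof}
First let $t<144\pi/\kappa^3$. Take $d=n=1$ and $g=x^2/2$. Let $f$ depend only on $\theta$, with $f'=-2\eta$ for $\theta\le\Delta/(4\eta)$, and let $f'$ rise linearly to $0$ over the next unit interval and stay there. This is a valid problem. Since $B=0$, we have $h=f'$ for all $x$ and $q$. So no iterate with $k\le\Delta/(8\eta^2t)$ is stationary, and this number is $\gtrsim\Delta\kappa^3/\eta^2$.

Now let $t\ge144\pi/\kappa^3$. Choose $a\in[3\mu,6\mu]$ such that $t\kappa^2/(48\pi a)$ is an integer. Take $d=2$, $n=1$ and
\[
 f=x_2,\qquad g=\mu(x_1^2+x_2^2)-\tfrac12\theta x_1-\mu a^2\sin(x_1/a)\sin(x_2/a).
\]
The last term has Hessian norm at most $\mu$ and third derivative norm at most $3\mu/a\le1$. Also $x^*(0)=0$ and $|x_2^*(\theta)|\le a/2$. So this is a valid problem. At the origin,
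\[
 A^{-1}=\frac\kappa3\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}-1/2\\0\end{pmatrix},\qquad F'(0)=\frac\kappa6 .
\]
The shift $(x_1,\theta)\mapsto(x_1+2\pi a,\theta+8\pi\mu a)$ leaves $f$ and $\nabla_xg$ unchanged. By the choice of $a$, the step $t\kappa/6$ is a multiple of $8\pi\mu a$. Every iterate is therefore a shift of $\theta=0$, and it suffices to show that $0$ is not stationary.

Suppose $(x,q)$ satisfies the first two conditions of \eqref{eq_target} at $\theta=0$. Then $\|x\|\le\kappa\varepsilon$ and $\|q\|\le2\kappa$, so $\|A(0)q-(0,1)^T\|\le\delta+2\kappa^2\varepsilon\le\frac16$. Hence $q_1\ge\kappa/6$ and $h=q_1/2>\eta$.
\end{proof}

\section{Conclusion}
We have determined, up to logarithms of $\kappa$, the cost of reaching the stopping conditions that inexact hypergradient methods can check. The accuracy of the lower-level solve adds only a logarithmic term to the cost of our algorithm. The tolerance of the linear solve moves the optimal exponent of $\kappa$ from $7/2$ down to $2$, provided that the residual is chosen deliberately. The gain comes from measuring stationarity by its backward error, so it does not conflict with the known lower bound for $\|\nabla F\|\le\eta$.

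Our lower bounds apply to deterministic algorithms, in high dimension, at tolerances that are polynomially small in $1/\kappa$. When $\delta<\eta$ and $\varepsilon>\eta/(w\kappa^2)$, they leave a gap of $w^{3/2}$. The results are worst-case statements, and we have not tested Algorithm~\ref{alg} numerically. Randomized algorithms, the remaining range of $\varepsilon$, and the practical value of least-squares hypergradients are left for future work.

\end{document}
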